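# Duality for Control-Approximation Problems with Gauges by One Hahn–Banach Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka and Krallert proved strong duality for a constrained control-approximation problem in Hausdorff locally convex spaces, with powers of continuous gauges as distance functions. Their theorem assumes a finite optimal value and a Slater condition.

This note gives a short, self-contained proof. The whole problem is encoded in one further gauge, and a dual solution is obtained by extending a linear functional from a line under this gauge. The same argument covers discontinuous gauges if the corresponding dual variables are taken from the algebraic duals. With topological duals the theorem can fail for such gauges.

**Keywords:** *control-approximation problem, multifacility location, gauge, duality, Hahn–Banach theorem*

**AMS subject classification:** Primary 49N15, 90B85, secondary 46A22, 90C25.

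## 1. Introduction

In the multifacility location problem, points $a_1,\dots,a_m$ of a normed space are given, and points $x_1,\dots,x_n$ are to be placed so as to minimize
$$\sum_{i,j}\lambda_{ij}\|x_j-a_i\|+\sum_{l<j}\tilde\lambda_{lj}\|x_l-x_j\|.$$
Wanka and Krallert [11] extended this model by admitting powers of gauges, control operators, linear cost terms and cone restrictions in locally convex spaces. Their main result, [11, Theorem 2], states that if the optimal value is finite and a Slater condition holds, then an explicit dual problem is solvable and has the same value.

Their proof introduces a perturbation function and identifies the dual problem through its conjugate. It then passes from convexity and continuity of the optimal value function to subdifferentiability, and invokes the Fenchel–Rockafellar stability theorem. The calculation of the conjugate and the proof of continuity are not written out. Weak duality is proved separately from the Young and Cauchy–Schwarz inequalities.

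Later work placed duals of this kind within Fenchel–Lagrange duality [9, 1] and treated related location problems with gauges by conjugate or subdifferential calculus [10, 4, 12]. The theorem can also be reached by applying the Lagrange multiplier theorem and Fenchel's theorem in turn (cf. [5], and [3] for spaces without topology). In their usual proofs each of these needs a separation and an argument excluding vertical hyperplanes. Closest in spirit to the present note is the work of Simons [8], who derives such results from an intermediate Hahn–Banach–Lagrange theorem.

The proof below needs none of these theorems, no optimal value function and no subdifferential. It has two steps.

1. The dual objective is the infimum of a function $L$ whose variables are separated. Weak duality follows by substituting one point.
2. One Hahn–Banach extension yields dual variables for which $L$ is bounded below by the primal value. The coefficient of the objective is set to one before extending, so no degenerate multiplier has to be excluded.

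The individual devices are classical. They are the use of new variables for the arguments of the distances [2, Section 5.7.1], a convex set of attainable constraint and objective values [5, Section 8.3], and the Minkowski functional from the textbook proof of the separation theorem [7, Theorem 3.4]. The contribution is their combination into a direct and complete proof.

Section 2 states the primal problem, Section 3 treats gauges and Section 4 gives the dual problem. The duality theorems are proved in Section 5, and Section 6 summarizes.

All vector spaces are real. The algebraic and topological duals of $H$ are $H'$ and $H^*$. Cones contain $0$, and the dual cone of $K\subset H$ is $K^*=\{h^*\in H^*\mid \langle h^*,h\rangle\ge0\ \forall h\in K\}$. A linear functional that is bounded above on a neighbourhood $U$ of $0$ is bounded on $U\cap(-U)$, and hence continuous. Beyond such elementary facts, only the following result is used.

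**Hahn–Banach theorem** [7, Theorem 3.2]. *Let $\rho:H\to\mathbb R$ be sublinear. A linear functional on a subspace of $H$ which is at most $\rho$ there extends to a linear functional $\Lambda\le\rho$ on $H$.*

## 2. The control-approximation problem

The data are those of [11]. Throughout, $i=1,\dots,m$ and $j=1,\dots,n$, and quantities with a tilde are indexed by $1\le l<j\le n$. There are given:

- Hausdorff locally convex spaces $X_j,\ V_j,\ Y_i,\ Z_{ij}$;
- nonempty convex sets $W_i\subset Y_i$ and closed convex cones $K_{X_j}\subset X_j$, $K_{V_j}\subset V_j$, $K_{Z_{ij}}\subset Z_{ij}$;
- continuous linear operators $S_{ji}:X_j\to Y_i$ and $T_{lj}:X_l\to X_j$;
- continuous linear operators $A_{ij},B_{ij},C_{ij}$ from $Y_i,X_j,V_j$, respectively, into $Z_{ij}$;
- elements $f_{ij}\in Z_{ij}$ and $l_{ij}^*\in X_j^*$;
- gauges $\gamma_{ij}$ on $Y_i$ and $\tilde\gamma_{lj}$ on $X_j$, weights $\lambda_{ij},\tilde\lambda_{lj}\ge0$ and exponents $\alpha_{ij},\tilde\alpha_{lj}\ge1$.

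Write $u=(x,a,v)$ and put
$$D=\prod_jK_{X_j}\times\prod_iW_i\times\prod_jK_{V_j},\qquad K=\prod_{i,j}K_{Z_{ij}}\subset Z=\prod_{i,j}Z_{ij},$$
$$g(u)=\big(A_{ij}a_i+B_{ij}x_j+C_{ij}v_j+f_{ij}\big)_{i,j},\qquad \ell(u)=\sum_{i,j}\langle l_{ij}^*,x_j\rangle .$$
The primal problem is
$$S(x,a)\to\inf_{u\in M},\qquad M=\{u\in D\mid -g(u)\in K\},\tag{P}$$
with
$$S(x,a)=\ell(u)+\sum_{i,j}\lambda_{ij}^{\alpha_{ij}}\,\gamma_{ij}(S_{ji}x_j-a_i)^{\alpha_{ij}}+\sum_{l<j}\tilde\lambda_{lj}^{\tilde\alpha_{lj}}\,\tilde\gamma_{lj}(T_{lj}x_l-x_j)^{\tilde\alpha_{lj}} .$$

Let one index $k$ run through the distance terms of both kinds. The $k$-th term has an exponent $\alpha_k$, a gauge $\gamma_k$ on a space $E_k$ (which is $Y_i$ or $X_j$), and a weighted argument
$$h_k(u)=\lambda_{ij}(S_{ji}x_j-a_i)\qquad\text{or}\qquad h_k(u)=\tilde\lambda_{lj}(T_{lj}x_l-x_j).$$
Put $E=\prod_kE_k$ and $h=(h_k)_k$. Since gauges are positively homogeneous,
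$$S(x,a)=\ell(u)+F(h(u)),\qquad\text{where}\quad F(y)=\sum_k\gamma_k(y_k)^{\alpha_k},\quad y\in E.\tag{2.1}$$

## 3. Gauges

For a convex absorbent subset $G$ of a vector space $H$, the gauge and the dual gauge are
$$\gamma_G(y)=\inf\{r>0\mid y\in rG\},\qquad \gamma_G^*(p^*)=\sup_{w\in G}\langle p^*,w\rangle\in[0,\infty]\quad(p^*\in H').$$
The gauge is finite, nonnegative and sublinear, and $\gamma_G\le1$ on $G$. In particular $F$ is convex. The set defining $\gamma_k$ is denoted by $G_k$.

In [11, Section 3] continuity is stated as a property of the gauges. It does not follow from absorbency, so it appears as an explicit hypothesis in Theorem 2. Remark 2 settles the case of arbitrary gauges.

Let $\alpha\ge1$ and $p^*\in H'$. By definition, $\gamma_G(y)^\alpha$ is the infimum of $r^\alpha$ over all representations $y=rw$ with $r>0$ and $w\in G$. Therefore
$$\inf_{y\in H}\big[\gamma_G(y)^\alpha-\alpha\langle p^*,y\rangle\big]=\inf_{r>0,\ w\in G}\big[r^\alpha-\alpha r\langle p^*,w\rangle\big]=\inf_{r>0}\big[r^\alpha-\alpha r\,\gamma_G^*(p^*)\big].$$
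Minimizing in the real variable $r$ gives the familiar formula (cf. [6, Section 15])
$$\inf_{y\in H}\big[\gamma_G(y)^\alpha-\alpha\langle p^*,y\rangle\big]=
\begin{cases}
(1-\alpha)\,\gamma_G^*(p^*)^{\alpha/(\alpha-1)}&\text{if }\alpha>1,\\
0&\text{if }\alpha=1,\ \gamma_G^*(p^*)\le1,\\
-\infty&\text{if }\alpha=1,\ \gamma_G^*(p^*)>1.
\end{cases}\tag{3.1}$$
The first line means $-\infty$ when $\gamma_G^*(p^*)=\infty$.

## 4. The dual problem

The dual variables are $q^*=(q_{ij}^*)$ with $q_{ij}^*\in Z_{ij}^*$, and $p^*=(p_k^*)$ with $p_k^*\in E_k^*$. According to the kind of the $k$-th term, $p_k^*$ is also written $p_{ij}^*$ or $\tilde p_{lj}^*$. Abbreviate
$$a_i^*=\sum_j\big(\alpha_{ij}\lambda_{ij}p_{ij}^*+A_{ij}^*q_{ij}^*\big),\qquad v_j^*=\sum_iC_{ij}^*q_{ij}^*,$$
$$x_j^*=\sum_i\big(B_{ij}^*q_{ij}^*-\alpha_{ij}\lambda_{ij}S_{ji}^*p_{ij}^*-l_{ij}^*\big)+\sum_{l=1}^{j-1}\tilde\alpha_{lj}\tilde\lambda_{lj}\tilde p_{lj}^*-\sum_{l=j+1}^{n}\tilde\alpha_{jl}\tilde\lambda_{jl}T_{jl}^*\tilde p_{jl}^* ,$$
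where a star on an operator denotes its adjoint. The dual problem of [11] is
$$R(p^*,q^*)\to\sup_{(p^*,q^*)\in M^*}\tag{P*}$$
with
$$R(p^*,q^*)=\sum_{k:\ \alpha_k>1}(1-\alpha_k)\,\gamma_k^*(p_k^*)^{\alpha_k/(\alpha_k-1)}-\sum_i\sup_{a_i\in W_i}\langle a_i^*,a_i\rangle-\sum_{i,j}\langle q_{ij}^*,f_{ij}\rangle .$$
The set $M^*$ is given by the conditions
$$\gamma_k^*(p_k^*)\le1\ \text{ if }\alpha_k=1,\qquad -x_j^*\in K_{X_j}^*,\qquad -v_j^*\in K_{V_j}^*,\qquad -q_{ij}^*\in K_{Z_{ij}}^*$$
for all indices.

For fixed $(p^*,q^*)$ and $(u,y,z)\in D\times E\times K$ define
$$L(u,y,z)=\ell(u)+F(y)-\sum_k\alpha_k\langle p_k^*,y_k-h_k(u)\rangle-\langle q^*,g(u)+z\rangle .\tag{4.1}$$

**Lemma.** *The infimum of $L$ over $D\times E\times K$ is $R(p^*,q^*)$ if $(p^*,q^*)\in M^*$, and $-\infty$ otherwise.*

**Proof.** Sorting (4.1) by variables gives
$$\begin{aligned}
L={}&\sum_k\big[\gamma_k(y_k)^{\alpha_k}-\alpha_k\langle p_k^*,y_k\rangle\big]-\sum_i\langle a_i^*,a_i\rangle-\sum_{i,j}\langle q_{ij}^*,f_{ij}\rangle\\
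&-\sum_j\langle x_j^*,x_j\rangle-\sum_j\langle v_j^*,v_j\rangle-\sum_{i,j}\langle q_{ij}^*,z_{ij}\rangle .
\end{aligned}\tag{4.2}$$
The variables range independently, so the infimum is taken term by term. By (3.1), the first line yields $R(p^*,q^*)$ if the gauge conditions of $M^*$ hold, and $-\infty$ otherwise. A linear functional has infimum $0$ on a cone if it is nonnegative there, and $-\infty$ otherwise. So the second line yields $0$ if the cone conditions of $M^*$ hold, and $-\infty$ otherwise. ∎

## 5. Duality assertions

Weak duality comes first.

**Theorem 1** ([11, Theorem 1]). *For all $(x,a,v)\in M$ and $(p^*,q^*)\in M^*$ one has $S(x,a)\ge R(p^*,q^*)$.*

**Proof of Theorem 1.** For $u\in M$, the Lemma and (2.1) give $R(p^*,q^*)\le L(u,h(u),-g(u))=S(x,a)$. ∎

The main result is the strong duality assertion.

**Theorem 2** ([11, Theorem 2]). *Let the gauges be continuous, let $\mu=\inf(P)$ be finite, and let some $\bar u=(\bar x,\bar a,\bar v)\in M$ satisfy the Slater condition*
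$$A_{ij}\bar a_i+B_{ij}\bar x_j+C_{ij}\bar v_j+f_{ij}\in\operatorname{int}(-K_{Z_{ij}})\qquad\text{for all } i,j.\tag{5.1}$$
*Then $(P^*)$ has a solution, and*
$$\inf_{(x,a,v)\in M}S(x,a)=\max_{(p^*,q^*)\in M^*}R(p^*,q^*).$$

**Proof of Theorem 2.** Fix $c>S(\bar x,\bar a)$, so that $c-\mu>0$. In $E\times Z\times\mathbb R$ consider
$$\Omega=\big\{\big(y-h(u),\ g(u)+z,\ t\big)\ \big|\ (u,y,z)\in D\times E\times K,\ \ t\le c-\ell(u)-F(y)\big\}.$$
This set is convex, being an affine image of a convex set. The choice $u=\bar u$ shows that it contains every $(\eta,\zeta,t)$ with
$$\zeta-g(\bar u)\in K\qquad\text{and}\qquad t+\ell(\bar u)+F(h(\bar u)+\eta)\le c.\tag{5.2}$$
Here $-g(\bar u)\in\operatorname{int}K$, $F$ is continuous, and the inequality is strict at the origin. So $\Omega$ is a neighbourhood of $0$ and has a gauge $\gamma_\Omega$.

If $(0,0,t)\in\Omega$, then the corresponding $u,y,z$ satisfy $y=h(u)$ and $-g(u)=z\in K$. Thus $u\in M$ and $t\le c-S(x,a)\le c-\mu$. By scaling, $(0,0,t)\in r\Omega$ with $r>0$ implies $t\le(c-\mu)r$. Hence
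$$t\le(c-\mu)\,\gamma_\Omega(0,0,t)\qquad\text{for all }t\in\mathbb R.$$

By the Hahn–Banach theorem, the functional $(0,0,t)\mapsto t$ extends to a linear functional $\Lambda\le(c-\mu)\gamma_\Omega$ on $E\times Z\times\mathbb R$. Then $\Lambda\le c-\mu$ on $\Omega$. In particular $\Lambda$ is continuous, so it can be written as
$$\Lambda(\eta,\zeta,t)=\sum_k\alpha_k\langle p_k^*,\eta_k\rangle+\langle q^*,\zeta\rangle+t\qquad\text{with } p_k^*\in E_k^*,\ q^*\in Z^*.$$
For this pair $(p^*,q^*)$ and every $(u,y,z)\in D\times E\times K$,
$$c-L(u,y,z)=\Lambda\big(y-h(u),\ g(u)+z,\ c-\ell(u)-F(y)\big)\le c-\mu .$$
Thus $L\ge\mu$. The Lemma gives $(p^*,q^*)\in M^*$ and $R(p^*,q^*)\ge\mu$, while $R\le\mu$ on $M^*$ by Theorem 1. ∎

The following two remarks are supplements and are not needed for this proof.

**Remark 1** (optimality conditions, cf. [11, (5.12)]). Let $u\in M$ and $(p^*,q^*)\in M^*$. Equality holds in Theorem 1 exactly when $(u,h(u),-g(u))$ minimizes every term of (4.2). This means that, for all indices,

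- (i) $\langle x_j^*,x_j\rangle=\langle v_j^*,v_j\rangle=\langle q_{ij}^*,g(u)_{ij}\rangle=0$;
- (ii) $a_i$ maximizes $\langle a_i^*,\cdot\rangle$ over $W_i$;
- (iii) $\langle p_k^*,h_k(u)\rangle=\gamma_k(h_k(u))^{\alpha_k}$, and if $\alpha_k>1$ also $\gamma_k^*(p_k^*)=\gamma_k(h_k(u))^{\alpha_k-1}$.

The first equation in (iii) comes from differentiating the $k$-th term along $y_k=s\,h_k(u)$ at $s=1$. The second equation and the sufficiency of (iii) follow by comparison with (3.1).

**Remark 2** (arbitrary gauges). Keep the hypotheses of Theorem 2 except continuity.

*(a) The conclusion holds if each $p_k^*$ ranges over the algebraic dual $E_k'$.* Here the adjoints acting on $p^*$ and the cones $K_{X_j}^*$ are understood algebraically.

Indeed, the Lemma and Theorem 1 do not use continuity. The function $s\mapsto F(h(\bar u)+s\eta)$ is finite and convex on $\mathbb R$, hence continuous. So (5.2) still shows that $\Omega$ is absorbent, which suffices to construct $\Lambda$. The functional $q^*$ is continuous, because by (5.2) it is bounded above on the neighbourhood $g(\bar u)+K$ of $0$. The rest of the proof is unchanged.

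*(b) The conclusion holds with topological duals if every gauge satisfies the following condition:*
$$\text{every linear functional on }E_k\text{ that is bounded above on }G_k\text{ is continuous.}\tag{5.3}$$
The solution found in (a) is feasible and has a finite value. Hence $\gamma_k^*(p_k^*)<\infty$ for all $k$, and (5.3) gives $p_k^*\in E_k^*$.

*(c) Every gauge violating (5.3) produces a duality gap with topological duals in some problem (P) satisfying the other hypotheses.* Let $\varphi$ be a discontinuous linear functional on $Y_1$ which is bounded above on a convex absorbent set $G$. After scaling, $\varphi\le1$ on $G$, so $\varphi\le\gamma_G$. Take $m=n=1$, $X_1=V_1=\{0\}$ and
$$W_1=\{a\mid\varphi(a)=-1\},\qquad\gamma_{11}=\gamma_G,\qquad\lambda_{11}=\alpha_{11}=1,$$
$$Z_{11}=\mathbb R,\qquad K_{Z_{11}}=\mathbb R_+,\qquad A_{11}=0,\qquad f_{11}=-1.$$
Then (5.1) holds. Since $S(0,a)=\gamma_G(-a)\ge\varphi(-a)=1$ on $W_1$, one has $1\le\inf(P)<\infty$.

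A continuous linear functional that is bounded above on $W_1$ vanishes on $\ker\varphi$. It is therefore a multiple of $\varphi$, and so it is zero. Thus on $M^*$ one has $R(p^*,q^*)=-\infty$ for $p^*\ne0$ and $R(0,q^*)=q^*\le0$. The dual value is $0$.

Such gauges exist on every infinite-dimensional normed space, for instance $\gamma_G=|\varphi|$ with $\varphi$ linear and discontinuous.

## 6. Conclusions and summary

The duality theorems of [11] follow from one termwise minimization and one Hahn–Banach extension.

1. Weak duality is the evaluation of $L$ at the point $(u,h(u),-g(u))$.
2. For continuous gauges, a finite primal value and the Slater condition (5.1), every linear extension of $(0,0,t)\mapsto t$ dominated by $(c-\mu)\gamma_\Omega$ gives a solution of $(P^*)$ with value $\inf(P)$.
3. Continuity can be dropped if the $p_k^*$ are taken from the algebraic duals. With topological duals it can be weakened to (5.3), and no weaker condition on the individual gauges suffices for all problems (P).

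## References

[1] Boţ, R. I., Grad, S.-M. and G. Wanka: *New regularity conditions for strong and total Fenchel–Lagrange duality in infinite dimensional spaces.* Nonlinear Anal. 69 (2008), 323–336.

[2] Boyd, S. and L. Vandenberghe: *Convex Optimization.* Cambridge: Cambridge Univ. Press 2004.

[3] Cuong, D. V. and T. Tran: *Duality theory on vector spaces.* arXiv:2311.13241 (2023).

[4] Jahn, T., Kupitz, Y. S., Martini, H. and C. Richter: *Minsum location extended to gauges and to convex sets.* arXiv:1410.3690 (2014).

[5] Luenberger, D. G.: *Optimization by Vector Space Methods.* New York: Wiley 1969.

[6] Rockafellar, R. T.: *Convex Analysis.* Princeton: Princeton Univ. Press 1970.

[7] Rudin, W.: *Functional Analysis*, 2nd ed. New York: McGraw-Hill 1991.

[8] Simons, S.: *The Hahn–Banach–Lagrange theorem.* Optimization 56 (2007), 149–169.

[9] Wanka, G. and R. I. Boţ: *On the relations between different dual problems in convex mathematical programming.* In: Operations Research Proceedings 2001. Berlin: Springer 2002, pp. 255–262.

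[10] Wanka, G., Boţ, R. I. and E. Vargyas: *Duality for location problems with unbounded unit balls.* European J. Oper. Res. 179 (2007), 1252–1265.

[11] Wanka, G. and U. Krallert: *Duality for optimal control-approximation problems with gauges.* Z. Anal. Anwend. 18 (1999), 491–504.

[12] Wanka, G. and O. Wilfer: *Multifacility minimax location problems via multi-composed optimization.* Minimax Theory Appl. 4 (2019), 355–386.
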